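\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Age of Information:\\ Erlang's Loss Formula Strikes Back}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Najm and Nasser computed the age of information of LCFS with and without preemption when the service consists of $k$ exponential phases of mean $\theta$. Neither scheme looks at the phase. We ask how much a sender can gain by using it, when phases end at the ticks of one Poisson clock. For every $k$ and every source, no policy has an average peak age below $a\theta$, where $a$ is the load at which Erlang's loss formula for $k$ servers equals $1/2$. This is the exact infimum for a sender that generates updates at will and foresees the ticks. Moreover, no policy has an average age below $(3k/2-7)\theta$. We then consider causal policies that discard preempted work, and any fixed stationary renewal source with finite moments of all orders. As $k\to\infty$, one rule minimizes the average age up to a vanishing additive error, whatever the source: preempt when the packet in service has aged at least $3\theta/2$ per completed phase. For Poisson updates we obtain the resulting age in closed form.
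\end{abstract}

\section{Introduction}
In a status update system, a source sends time-stamped packets to a monitor. If the newest packet at the monitor was generated at time $u(t)$, the \emph{age} is $\Delta(t)=t-u(t)$ \cite{realtime}. The usual metrics are its time average $\Delta$ and the average $P$ of its peaks.

Najm and Nasser in \cite{gamma} study rate $\lambda$ Poisson updates with gamma service, motivated by a packet that crosses $k$ relays with exponential delays of mean $\theta$. They compute both metrics for Last Come First Served (LCFS) with preemption and, for integer $k$, without preemption. When $k\to\infty$ with $\lambda$ and $\theta$ fixed, their formulas for the latter scheme become
\begin{equation}
\label{np}
\Delta=\frac{(3k+1)\theta}{2}+\frac1\lambda+o(1),\quad
P=2k\theta+\frac1\lambda+o(1).
\end{equation}
Their comparison favors this scheme at the highest possible rate. For any $k$, letting $\lambda\to\infty$ gives $\Delta=(3k+1)\theta/2$ and $P=2k\theta$.

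Bedewy et al.\ in \cite{bedewy} prove that preemption is optimal for $k=1$. For new-better-than-used service, they show that the scheme without preemption is within one mean service time, here $k\theta$, of the optimal average age. Champati et al.\ in \cite{champati} find the minimum peak age for a sender that generates updates at will and observes deliveries. Preemption based on the elapsed service time is analyzed in \cite{kesidis,akar}, and optimality equations that also use the age at the monitor are derived in \cite{li}.

In all these works the sender cannot see how far its packet has progressed. Yet the Markov chain used in \cite{gamma} tracks this progress, and per-hop acknowledgments would reveal it. The closest works with such feedback concern $k$-symbol updates on a slotted erasure channel, with a fresh update always available. Feng and Yang in \cite{feng} show that the optimal decision to restart has a threshold structure. Javani et al.\ in \cite{javani} optimize the number of tolerated erasures when erasures are rare, and give bounds on the age. The idea of restarting according to progress comes from these works.

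In this paper we determine what progress information is worth. There are two main results.
\begin{itemize}
\item We solve the offline peak age problem exactly for every $k$, when updates are generated at will and one Poisson clock drives the phases. Its dynamic program turns out to be an Erlang loss system. It follows that no policy can improve the two high-rate values of \cite{gamma} by more than $7.5\theta$ and $2\theta$ respectively, however large $k$ is.
\item We treat updates that arrive from a renewal source which the sender does not control. Among causal policies that discard preempted work, we find both optimal ages up to $o(1)$ as $k\to\infty$. They are attained by rules that depend neither on $k$ nor on the source, and knowing the future arrivals does not help. For Poisson updates, we obtain the explicit function that replaces $1/\lambda$ in \eqref{np}.
\end{itemize}

Section~\ref{prelim} sets up the model, and Section~\ref{all} treats arbitrary policies. Section~\ref{will} gives the exact causal peak age for updates at will. Sections~\ref{renewal} and~\ref{poisson} treat renewal and Poisson updates, and Section~\ref{num} evaluates the formulas.

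\section{Preliminaries}
\label{prelim}
\subsection{General definitions}
We take $\theta=1$ as the unit of time. The server is driven by \emph{ticks} $\sigma_n$, $n\in\mathbb Z$, with $\sigma_0=0$ and i.i.d.\ exponential gaps of mean 1. Each tick $n\geq1$ is given to at most one packet, generated no later than $\sigma_n$. A packet is delivered when it has received $k$ ticks. Thus an uninterrupted service is Erlang, as in \cite{gamma}.

For a sender that cannot see future ticks, memorylessness makes it irrelevant whether the phases are $k$ hops or $k$ fragments sent over one link. Statements about foreseeing the ticks refer to the second reading.

A source \emph{at will} can generate a packet at any time, including the instant of a tick. This idealizes a sender that keeps refreshing a packet until its first phase ends. A \emph{renewal source} is a stationary renewal process on $\mathbb R$, independent of the ticks, whose interarrival times are positive and have finite moments of all orders. Poisson updates and periodic updates with a uniform offset are examples.

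\begin{definition}
A \emph{policy} is any assignment of ticks to packets. It may interleave packets and depend on the future.

Let $\mathcal F_n$ contain the ticks up to $\sigma_n$, the sender's private randomness and, for a renewal source, all past and future generation times. A policy is \emph{causal} if it decides from $\mathcal F_n$ whether tick $n$ continues the current attempt, opens a new attempt, or is unused. In the last two cases the current attempt is lost. An attempt that reaches $k$ ticks delivers its packet.
\end{definition}

We number the deliveries that reduce the age. The $i^{th}$ one occurs at $d_i=\sigma_{n_i}$ and carries a packet generated at $g_i$. Its system time is $T_i=d_i-g_i$, and the interdeparture time is $Y_i=d_i-d_{i-1}$. We set $n_0=0$ and let $T_0$ be the initial age. With finitely many deliveries both ages are infinite, so we ignore this case. Sums without limits run over $1\leq i\leq m$. A term $o(n_m)$ refers to $m\to\infty$, almost surely, with $k$ fixed. For instance, $d_m=n_m+o(n_m)$.

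\subsection{Computing the two ages}
The area under the age between $d_{i-1}$ and $d_i$ is
\begin{equation}
\label{area}
Q_i=T_{i-1}Y_i+Y_i^2/2,
\end{equation}
and the peak just before $d_i$ is $T_{i-1}+Y_i$. After a shift of index, the metrics are
\[
\Delta=\lim_{t\to\infty}\frac1t\int_0^t\!\Delta(s)\,\mathrm ds,\quad
P=\lim_{m\to\infty}\frac1m\sum(T_i+Y_i).
\]
Our lower bounds hold almost surely for the lower limits, and our upper bounds for the upper limits.

For $d_m\leq t\leq d_{m+1}$ and any constant $b$, we have $\int_{d_m}^t(\Delta(s)-b)\,\mathrm ds\geq-b^2/2$. Hence, to prove $\Delta\geq b$, it suffices to show that $\sum Q_i\geq b\,n_m-o(n_m)$.

\section{Age of information for arbitrary policies}
\label{all}
A \emph{block schedule} uses disjoint blocks of $k$ consecutive ticks, and generates each packet at the first tick of its block. Then $T_i=\sigma_{n_i}-\sigma_{n_i-k+1}$.

\begin{lemma}
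\label{blocks}
For every policy and source, there is a block schedule in which no $T_i$, no $d_i$ and no $\Delta(t)$ is larger.
\end{lemma}
\begin{proof}
Let $s_1<s_2<\cdots$ be the times of the ticks used by the numbered deliveries. Then $s_{ik}\leq d_i$. Among these ticks, those before $g_i$ belong to the first $i-1$ packets, so $s_{(i-1)k+1}\geq g_i$. Start the $i^{th}$ block at $s_{(i-1)k+1}$. It ends by $s_{ik}$, so the blocks are disjoint, and each packet is generated no earlier and delivered no later than before.
\end{proof}

\subsection{Average peak age}
We use Erlang's loss formula, which holds for any holding time distribution \cite{sevast}. Suppose that calls arrive as a rate 1 Poisson process at $k$ servers with no waiting room, and that each accepted call lasts for time $a$. Then the long-run fraction of lost calls is
\[
B(k,a)=\frac{a^k/k!}{\sum_{j=0}^k a^j/j!}.
\]
This function increases continuously from 0 to 1 with $a$.

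\begin{proposition}
\label{erlang}
Let $k\geq1$ and $w>0$, and let $a$ solve $B(k,a)=w/(1+w)$. For every source and policy,
\begin{equation}
\label{trade}
\liminf_{m\to\infty}\frac1m\sum(T_i+wY_i)\geq a .
\end{equation}
For a source at will, $a$ is the infimum over all policies. Moreover,
\begin{equation}
\label{abounds}
(1+w)(k-1/w)<a\leq(1+w)k-1.
\end{equation}
In particular, the infimum of $P$ for a source at will is the root $a_k$ of $B(k,a_k)=1/2$, and $2k-2<a_k\leq 2k-1$.
\end{proposition}
\begin{proof}
Give each delivery the reward $a-T_i$. Let $F(n)$ be the largest total reward of a block schedule within ticks $1,\dots,n$. Then $F(n)=0$ for $n<k$. For $n\geq k$, either tick $n$ is unused or it ends a block, so
\[
F(n)=\max\{F(n-1),\,F(n-k)+a-\sigma_n+\sigma_{n-k+1}\}.
\]
Put $U(n)=F(n-1)+\sigma_n$. Then $U(n)=\sigma_n$ for $n\leq k$, and for $n\geq k$,
\begin{align}
U(n+1)={}&\max\{U(n),\,U(n-k+1)+a\}\nonumber\\
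&+(\sigma_{n+1}-\sigma_n). \label{loss}
\end{align}
The last term is exponential and independent of $U(1),\dots,U(n)$.

Now consider the times at which calls are accepted in the loss system, started empty. The first $k$ calls are accepted. Afterwards, the $(n+1)^{th}$ accepted call is the first one to arrive once the $n^{th}$ has been accepted and the $(n-k+1)^{th}$ has left. By memorylessness, these times have the same law as the sequence in \eqref{loss}. Thus $U(n)/n\to1/(1-B(k,a))$, and
\begin{equation}
\label{rate}
\frac{F(n)}n\to\frac{B(k,a)}{1-B(k,a)}=w\quad\text{almost surely.}
\end{equation}
Every block schedule therefore satisfies
\begin{equation}
\label{linear}
\sum T_i+w\,d_m\geq am-o(n_m).
\end{equation}
The left side is at least $wd_m$, so the error term is negligible relative to it. With Lemma~\ref{blocks}, this proves \eqref{trade}.

For the converse, use the reward $a'-T_i$ with any $a'>a$. The limit in \eqref{rate} then exceeds $w$, so by Fatou's lemma $\E F(n)>wn$ for some $n$. Cut the ticks into frames of $n$ and use an optimal schedule in each frame. The frames are i.i.d., so $\sum(a'-T_i)\geq wd_m$ for all large $m$. This policy achieves at most $a'$.

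Finally, write $B=B(k,a)$, and let $I$ have the law $\Prob(I=j)=B\,k(k-1)\cdots(k-j+1)/a^j$ of the number of idle servers. Summation gives $k-\E I=a(1-B)$, that is, $a=(1+w)(k-\E I)$. The ratios of successive probabilities decrease, so $\Prob(I>j\mid I\geq j)\leq\Prob(I>0)=1-B$. Hence $1-B\leq\E I<(1-B)/B$, which is \eqref{abounds}.
\end{proof}

\subsection{Average age}
\begin{proposition}
\label{seven}
For every $k$, source and policy, $\Delta\geq3k/2-7$.
\end{proposition}
\begin{proof}
By Lemma~\ref{blocks}, consider a block schedule, and let $\kappa=k-1$. From \eqref{area} and $(T_{i-1}+Y_i-2\kappa)^2\geq0$,
\[
Q_i\geq\kappa T_{i-1}+2\kappa Y_i-\tfrac32\kappa^2-\tfrac12(T_{i-1}-\kappa)^2.
\]
We sum and apply \eqref{linear} with $w=1/2$, for which $a>3k/2-3$. Since $T_m=o(n_m)$, this gives
\begin{equation}
\label{sumQ}
\sum Q_i\geq\tfrac32\kappa(n_m-m)-\tfrac12\sum(T_i-\kappa)^2-o(n_m).
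\end{equation}

Cut the ticks into windows $\{p,\dots,p+\kappa\}$. Each window contains at most one $n_i$. For this $i$, splitting the block at tick $p$ writes $T_i-\kappa$ as a sum of two terms. They are values of two random walks that run forward and backward from $p$, each with $\kappa$ centered steps of variance 1.

The maximum of such a walk has the law of $L_\kappa$, where $L_0=0$ and $L_{j+1}=(L_j+\text{step})^+$. Since $\E L_{j+1}^2\leq\E L_j^2+1$, its second moment is at most $\kappa$. The same holds for the minimum. So the largest possible value of $(T_i-\kappa)^2$ in a window has mean at most $2(2\kappa)+2(2\kappa)=8\kappa$.

There are $n_m/k+O(1)$ windows, and the law of large numbers yields $\sum(T_i-\kappa)^2\leq8n_m+o(n_m)$. Substituting this and $\kappa m\leq n_m$ in \eqref{sumQ} finishes the proof.
\end{proof}

\section{Age of information for causal updates at will}
\label{will}
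The causal counterpart of $a_k$ can also be found for every $k$. Let $A$ be exponential with mean 1, and define
\[
h_0(x)=x,\qquad h_r(x)=\E\big(h_{r-1}(x-A)-1\big)^+.
\]
Each $h_r$ is convex, nondecreasing and unbounded above, and is nonpositive for $x\leq0$. So $h_{r-1}(p_r)=1$ has a unique solution $p_r$.

\begin{proposition}
\label{causalpeak}
For a source at will, the minimum of $P$ over causal policies is $p_k$. It is attained by dropping a packet that lacks $r$ ticks once its age exceeds $p_k-p_r$, and giving every free tick to a fresh packet.
\end{proposition}
\begin{proof}
Charge an attempt 1 for each tick. If it becomes a numbered delivery, pay it $p_k$ minus the time from its first tick to its last.

Suppose that just after a tick the attempt has lasted for time $u$ and lacks $r\geq1$ ticks. Then its expected remaining reward is at most $h_r(p_k-u)$. Indeed, at the next tick it either stops and gets 0, or continues and gets at most $h_{r-1}(p_k-u-A)-1$ by induction. The stated policy always takes the better option.

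Hence each attempt has conditional mean reward at most $h_{k-1}(p_k)-1=0$, and a bounded conditional second moment. The strong law for martingales gives $\sum(p_k-T_i)-n_m\leq o(n_m)$, so $P\geq p_k$. Under the stated policy no tick is unused, and the rewards are i.i.d.\ with mean zero. Deliveries then have positive probability, and equality holds.
\end{proof}

\section{Age of information for renewal updates}
\label{renewal}
We now fix a renewal source. Let $W(t)$ be the age at time $t$ of the newest generated packet.

\begin{definition}
The rule $\pi_c$ stores the newest packet, and starts serving it at time 0 and after each delivery. An arriving packet preempts the packet in service if and only if the latter has age at least $cj$, where $j$ is the number of phases it has completed.
\end{definition}

If nothing new has arrived, the rule sends the last packet again. Apart from this convention, $c=0$ and the rule that never preempts are the two schemes of \cite{gamma}.

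Let $c>1$ and let $N$ be a rate 1 Poisson process independent of the source. The \emph{score} at time $t$ of a generation time $g$ is
\[
g-t-cN\big((g-t)^+\big).
\]
Let $M(t)$ be the largest score over all generation times, and put
\[
H(t)=\E[M(t)\mid\text{source}],\qquad G_c=\E M(0).
\]

\begin{proposition}
\label{main}
For every renewal source and $\epsilon>0$, the following holds for all large $k$. Every causal policy satisfies
\[
\Delta\geq\frac{3k+1}2-G_{3/2}-\epsilon,\qquad P\geq2k-G_2-\epsilon.
\]
The rule $\pi_{3/2}$ has $\Delta\leq\frac{3k+1}{2}-G_{3/2}+\epsilon$, and the rule $\pi_2$ has $P\leq2k-G_2+\epsilon$.
\end{proposition}

The idea is that both ages are governed by the scores of the delivered packets. The rule $\pi_c$ preempts exactly when an arrival sets a new record score, so it finds the best score without looking ahead. The main work is to show that no policy can profitably synchronize its deliveries with the source.

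\subsection{The score}
Let $X(s)=s-cN(s)$ and $\psi(s)=s-1+e^{-cs}$, so that $\E e^{sX(t)}=e^{t\psi(s)}$. Let $\gamma$ be the positive root of $\psi$. The martingale $e^{\gamma X(t)}$ has no upward jumps and tends to 0. So $\sup X$ is exponential with rate $\gamma$, and
\begin{equation}
\label{Hbound}
-W(t)\leq H(t)\leq1/\gamma .
\end{equation}
Thus $G_c$ is finite. It is convex in $c$, hence continuous for $c>1$.

For a causal policy, let $J_i=n_i-n_{i-1}-k\geq0$ be the number of wasted ticks, and let $R_i=g_i-d_{i-1}$. Then $T_i=Y_i-R_i$ and $n_m=km+\sum J_i$, so
\begin{equation}
\label{idpeak}
\sum(T_i+Y_i)=2km-\sum(R_i-2J_i)+o(n_m).
\end{equation}
Put $x_i=T_i-k$, $y_i=Y_i-k$ and $q_i=x_{i-1}y_i+y_i^2/2$. Expanding \eqref{area} gives $Q_i=\frac{3k}2Y_i+k(x_{i-1}+y_i/2)+q_i$. Therefore, provided that $T_m=o(n_m)$,
\begin{equation}
\label{idavg}
\sum Q_i=\tfrac{3k}2n_m-k\sum(R_i-\tfrac32J_i)+\sum q_i+o(n_m).
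\end{equation}

Let $M_i$ be the largest score at time $d_{i-1}$, computed with the actual ticks after $d_{i-1}$. At most $J_i$ of these ticks precede $g_i$, and $n_{i-1}$ is a stopping time. Hence
\begin{equation}
\label{score}
R_i-cJ_i\leq M_i,\qquad \E[M_i\mid\mathcal F_{n_{i-1}}]=H(d_{i-1}).
\end{equation}

Below, inequalities between sums hold almost surely for all large $m$. Constants $C$ and the meaning of ``large $k$'' do not depend on the policy, and $C$ does not depend on $k$. We write $\Lambda_m=m+\sum J_i$, so that $n_m\leq k\Lambda_m$. We use three standard facts.

(F1) The source is ergodic and the Poisson process is mixing. So the pair, seen from successive ticks, is stationary and ergodic. If $f(n)\geq0$ is an integrable function of the pair as seen from $\sigma_n$, its sum over any set of ticks in $[0,n_m]$ is at most $n_m\E f(0)+o(n_m)$.

(F2) Suppose that this $f$ does not depend on $k$ and has all moments finite. For large $k$, truncation at $k^{1/4}$ and (F1) show that its sum over any $r$ distinct ticks in $[0,n_m]$ is at most $k^{1/4}r+k^{-2}n_m$.

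(F3) A martingale whose first $m$ conditional variances sum to $O(n_m)$ is $o(n_m)$ \cite{hall}.

\subsection{Deliveries see time averages}
Let $\ell=\lfloor k/2\rfloor$, let $\rho$ be the density of $\sigma_\ell$, and put $\bar H(t)=\int H(t+s)\rho(s)\,\mathrm ds$.

\begin{lemma}
\label{smooth}
For each $\epsilon>0$, $\E\big(|\bar H(0)-G_c|-\epsilon\big)^+=O(k^{-3/2})$.
\end{lemma}
\begin{proof}
Let $\dots<e_0\leq0<e_1<\cdots$ be the generation times. For $t\in[e_j,e_{j+1})$, let $M^-(t)$ be the largest score among $e_j,\dots,e_{j+K}$. Let $M^+(t)$ be the larger of $M^-(t)$ and $\sup_{s\geq e_{j+K}-t}X(s)$. Their conditional means $H^\pm$ given the source satisfy \eqref{Hbound} and $H^-\leq H\leq H^+$. Since $X(s)\to-\infty$, dominated convergence lets us fix $K$ with $\E H^+(0)-\E H^-(0)\leq\epsilon/2$.

Let $h$ be either of $H^\pm$ minus its mean. We claim that for every interval $\mathcal I$,
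\begin{equation}
\label{six}
\Big\|\int_{\mathcal I}h(t)\,\mathrm dt\Big\|_6\leq C|\mathcal I|^{1/2}.
\end{equation}
This is clear for $|\mathcal I|\leq1$, so take $\mathcal I=[0,t]$ with $t\geq1$.

For $j\geq1$, the integral of $h$ over $[e_j,e_{j+1}]$ is a fixed function of $K$ consecutive interarrival times. It has all moments, and it has mean zero by the renewal-reward formula. Let $S_n$ be the sum of the first $n$ of these integrals. Splitting them into $K$ i.i.d.\ subsequences, the Doob and Marcinkiewicz--Zygmund inequalities give $\E\max_{j\leq n}|S_j|^{12}\leq Cn^6$.

The number $\nu$ of arrivals in $(0,t]$ has $\E\nu^8\leq Ct^8$, so $\Prob(\nu>2^rt)\leq C2^{-8r}$. Splitting the range of $\nu$ dyadically and using Cauchy--Schwarz,
\[
\E|S_\nu|^6\leq C\sum_{r\geq0}(2^rt)^3\,2^{-4r}\leq Ct^3.
\]
The integral over $[0,t]$ differs from $S_\nu$ by two boundary terms. These have finite moments that do not depend on $t$, by stationarity. This proves \eqref{six}.

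The sets $\mathcal I_v=\{\rho>v\}$ are intervals, and $\int|\mathcal I_v|\,\mathrm dv=1$. By \eqref{six} and the Minkowski and Cauchy--Schwarz inequalities,
\[
\Big\|\int h\rho\Big\|_6\leq C\int_0^{\max\rho}|\mathcal I_v|^{1/2}\,\mathrm dv\leq C(\max\rho)^{1/2}.
\]
The right side is $O(k^{-1/4})$. The lemma follows from $H^-\leq H\leq H^+$ and the bound $(u-\epsilon/2)^+\leq(2/\epsilon)^5u^6$.
\end{proof}

\begin{lemma}
\label{see}
Fix $c>1$ and $\epsilon>0$. For large $k$, every causal policy satisfies
\begin{align}
\Big|\sum H(d_{i-1})-mG_c\Big|&\leq\epsilon\Lambda_m,\label{seeH}\\
\sum(R_i-cJ_i)&\leq mG_c+\epsilon\Lambda_m.\label{seeR}
\end{align}
This remains true if repeated deliveries of a packet are numbered too.
\end{lemma}
\begin{proof}
Let $b_i$ be the first tick after $n_{i-1}$ at which an attempt reaches $k-\ell$ ticks. It is a stopping time, and $b_i+\ell\leq n_i$. Put $d_i^*=\sigma_{b_i+\ell}$. We compare $H(d_i)$ with $G_c$ in three steps.

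First, if $d_i\neq d_i^*$, that attempt was wasted and $J_i\geq k/2$. This happens for at most $2\Lambda_m/k$ indices. Applying (F2) to $f(n)=W(\sigma_n)+1/\gamma$ gives
\[
\sum|H(d_i)-H(d_i^*)|\leq(4k^{-3/4}+2k^{-1})\Lambda_m.
\]

Second, $H(d_i^*)-\bar H(\sigma_{b_i})$ has mean zero given $\mathcal F_{b_i}$ and is $\mathcal F_{b_{i+1}}$-measurable. Its conditional variance is at most $f(b_i)$, where $f(n)=\E[H(\sigma_{n+\ell})^2\mid\mathcal F_n]$. By (F1) and (F3), these differences sum to $o(n_m)$.

Third, Lemma~\ref{smooth} and (F1) give
\[
\sum|\bar H(\sigma_{b_i})-G_c|\leq\tfrac\epsilon4m+O(k^{-1/2})\Lambda_m.
\]
Since $H(d_m)=o(n_m)$, we may shift the index. So \eqref{seeH} holds for large $k$, even with $\epsilon/2$.

By \eqref{score}, the variable $\max\{R_i-cJ_i,-W(d_{i-1})\}$ lies between $-W(d_{i-1})$ and $M_i$. It is $\mathcal F_{n_i}$-measurable. Given $\mathcal F_{n_{i-1}}$, its mean is at most $H(d_{i-1})$ and its second moment is at most $C+W(d_{i-1})^2$. Now (F1) and (F3) yield \eqref{seeR}.
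\end{proof}

\subsection{Proof of the lower bounds in Proposition~\ref{main}}
Replace $g_i$ by the last generation time before the first tick of the $i^{th}$ delivery. This can only decrease $T_i$ and $Q_{i+1}$, and Lemma~\ref{see} still applies. Now $T_i$ is a square-integrable function of the source and ticks as seen from $d_i$. Thus $T_m=o(n_m)$ and $\sum x_i^2=O(n_m)$. Fix a small $\delta>0$.

\subsubsection{Average peak age}
Applying \eqref{seeR} with $c=2-\delta$ and $\epsilon=\delta$ gives $\sum(R_i-2J_i)\leq m(G_{2-\delta}+\delta)$. By \eqref{idpeak}, $P\geq2k-G_{2-\delta}-\delta$. The bound follows from the continuity of $G_c$.

\subsubsection{Average age}
Write $y_i=z_i+D_i$, where
\[
z_i=\sigma_{n_{i-1}+k}-d_{i-1}-k,\qquad D_i=d_i-\sigma_{n_{i-1}+k}\geq0.
\]
Each $z_i$ is $\mathcal F_{n_i}$-measurable and independent of $\mathcal F_{n_{i-1}}$. So the $z_i$ are i.i.d., with mean 0 and variance $k$. Put $s_i=\min\{0,x_{i-1}+z_i+\delta k\}$. Completing the square in $D_i$ gives
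\[
q_i\geq x_{i-1}z_i+\tfrac12z_i^2-\delta kD_i-\tfrac12s_i^2.
\]
By (F3), $\sum x_{i-1}z_i=o(n_m)$. Also, $\sum z_i^2=km+o(n_m)$ and $\sum D_i=\sum J_i+o(n_m)$.

For $i\geq2$, we have $s_i^2\leq4k^2$, and $s_i=0$ unless $\sigma_{n+k}-\sigma_{n-k+1}<(2-\delta)k$ at $n=n_{i-1}$. For fixed $n$, this event has a probability exponentially small in $k$. By (F1), for large $k$,
\[
\sum q_i\geq\tfrac12km-\delta k\sum J_i-\delta n_m.
\]

Now apply \eqref{seeR} with $c=3/2-3\delta$ and $\epsilon=\delta$, and put $\alpha=1/2-G_c-\delta$. Up to $o(n_m)$, \eqref{idavg} gives
\begin{align*}
\sum Q_i-\tfrac{3k}2n_m&\geq\alpha km+\delta k\sum J_i-\delta n_m\\
&=(\alpha-\delta)n_m+(\delta k-\alpha)\sum J_i.
\end{align*}
The last term is nonnegative for large $k$. Hence $\Delta\geq(3k+1)/2-G_{3/2-3\delta}-2\delta$, and continuity finishes the proof. \hfill$\square$

\subsection{Proof of the upper bounds in Proposition~\ref{main}}
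Consider $\pi_c$, and for now number its repeated deliveries too. This does not affect \eqref{area} or $\Delta$.

Compute scores at time $d_{i-1}$. Suppose that a packet generated at $g'$ finds in service a packet generated at $g$ with $j$ completed phases. Their scores differ by $g'-g-cj$, so preemption occurs exactly when the new score is at least the current one. Therefore $R_i-cJ_i$ is the largest score among the packets generated before $d_i$.

Let $c'=(1+c)/2$, let $N_n(s)$ count the ticks in $(\sigma_n,\sigma_n+s]$, and put
\[
V(n)=1+W(\sigma_n)+\sup_{s\geq0}\big(s-c'N_n(s)\big).
\]
This function has all moments and does not depend on $k$. Write $V_i=V(n_{i-1})$. If an arrival at $d_{i-1}+s$ has score at least $-W(d_{i-1})$, then $(c-c')N_{n_{i-1}}(s)\leq V_i$, and hence $s\leq CV_i$. It follows that
\begin{equation}
\label{small}
J_i+|R_i|\leq CV_i,\qquad D_i\leq c'J_i+V(n_{i-1}+k).
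\end{equation}
It also follows that the packet with the best score arrives before $d_i$ unless $CV_i\geq k$. Thus
\begin{equation}
\label{miss}
0\leq M_i-(R_i-cJ_i)\leq V_i\mathbf 1\{CV_i\geq k\}\leq CV_i^2/k.
\end{equation}

By \eqref{small} and (F2) for $V^2$, we have $\sum J_i\leq C(k^{1/4}m+k^{-2}n_m)$. So $n_m\leq2km$ for large $k$, and then
\begin{equation}
\label{squares}
\sum(V_i^2+R_i^2+D_i^2)\leq Ck^{1/4}m.
\end{equation}

Take conditional means in \eqref{miss}, and use $\E[V_i^2\mid\mathcal F_{n_{i-1}}]\leq C(1+W(d_{i-1}))^2\leq CV_i^2$. Together with (F3), \eqref{seeH} and \eqref{squares}, this shows that for any $\eta>0$ and large $k$,
\begin{equation}
\label{attain}
\Big|\sum(R_i-cJ_i)-mG_c\Big|\leq\eta\Lambda_m.
\end{equation}
Subtracting this from \eqref{seeR} at $c'$ gives
\[
(c-c')\sum J_i\leq m(G_{c'}-G_c)+2\eta\Lambda_m.
\]
For $\eta\leq(c-c')/4$ we conclude that $\Lambda_m\leq Cm$, with $C$ independent of $\eta$. So the error in \eqref{attain} is at most $C\eta m$, and $km\leq n_m\leq(k+C)m$.

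\subsubsection{Average age}
Take $c=3/2$. We have $y_i=z_i+D_i$ and $x_i=z_i+D_i-R_i$. By \eqref{squares} and Cauchy--Schwarz, $\sum q_i$ differs from $\sum(z_{i-1}z_i+z_i^2/2)$ by at most $Ck^{5/8}m$, where $z_0=0$. The latter sum is $km/2+o(n_m)$.

By \eqref{small}, both $T_m$ and $Y_{m+1}$ are $o(n_m)$. So \eqref{idavg} applies, and it suffices to take the time average along the $d_m$. We obtain
\[
\Delta\leq\frac{3k+1}2-G_{3/2}+C\eta+Ck^{-3/8}.
\]

\subsubsection{Average peak age}
Take $c=2$. By \eqref{idpeak} and \eqref{attain}, the average peak is at most $2k-G_2+C\eta$ when repeats are counted.

Delivery $i$ can be a repeat only if $W(\sigma_n)\geq\sigma_n-\sigma_{n-k+1}$ at $n=n_{i-1}$. For fixed $n$, this event has probability $O(k^{-3})$. By (F1), repeats form a fraction $O(k^{-2})$ of the deliveries. Deleting their peaks raises the average by at most $O(1/k)$. \hfill$\square$

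\section{Age of information for Poisson updates}
\label{poisson}
For the source of \cite{gamma}, the constant $G_c$ is explicit. We use the classical treatment of a random walk whose steps have an exponential right tail \cite{asmussen}.

\begin{proposition}
\label{closed}
For rate $\lambda$ Poisson updates and $c>1$, let $\gamma<\beta$ be the positive solutions of $\psi(\gamma)=0$ and $\psi(\beta)=\lambda$. Then
\begin{equation}
\label{G}
G_c=\frac1\gamma-\frac1\beta-\frac{\gamma(\beta-\lambda)}{\beta(\lambda-\gamma)}\left(\frac1{1-e^{-c\lambda}}-\frac1\lambda\right),
\end{equation}
where the right side is extended by continuity at $\lambda=\gamma$.
\end{proposition}
\begin{proof}
The scores $X(e_1),X(e_2),\dots$ form a random walk. Its step $\xi$ has $\E e^{s\xi}=\lambda/(\lambda-\psi(s))$ for $0\leq s<\beta$. Let $Z=\max_{j\geq1}X(e_j)$, with positive and negative parts $Z^+$ and $Z^-$.

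The process $X$ has no upward jumps, and by optional stopping it reaches $x\geq0$ before $e_1$ with probability $e^{-\beta x}$. So $\Prob(\xi>x)=e^{-\beta x}\Prob(\xi>0)$, and the overshoot of the walk above $x$ is exponential with rate $\beta$. Stopping the martingale $e^{\gamma X(e_j)}$ at this crossing gives $\Prob(Z>x)=(1-\gamma/\beta)e^{-\gamma x}$. Hence, for $0<s<\gamma$,
\[
\E Z^+=\frac1\gamma-\frac1\beta,\qquad \E e^{sZ^+}=\frac{\gamma(\beta-s)}{\beta(\gamma-s)}.
\]

The variable $Z$ is the sum of $\xi$ and an independent copy of $Z^+$. Since $e^{sZ}=e^{sZ^+}+e^{-sZ^-}-1$, we get
\begin{equation}
\label{neg}
1-\E e^{-sZ^-}=\frac{\gamma(\beta-s)\psi(s)}{\beta(s-\gamma)(\lambda-\psi(s))}.
\end{equation}
Both sides are analytic on $(0,\beta)$, the singularity at $\gamma$ being removable. So \eqref{neg} holds on this interval, which contains $\lambda$ because $\lambda-\psi(\lambda)=1-e^{-c\lambda}>0$.

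Finally, $M(0)=Z^+-\min\{W(0),Z^-\}$, where $W(0)$ is exponential with rate $\lambda$ and independent of $Z$. Thus $G_c=\E Z^+-(1-\E e^{-\lambda Z^-})/\lambda$, which is \eqref{G}.
\end{proof}

By \eqref{np} and Proposition~\ref{main}, the largest causal saving over LCFS without preemption tends to $1/\lambda+G_{3/2}$ in average age and to $1/\lambda+G_2$ in peak age, as $k\to\infty$. Both limits are positive, since $M(0)\geq-W(0)$ and the inequality is strict with positive probability.

\section{Numerical results}
\label{num}
The values below are evaluations of the formulas, in units of $\theta$. The first table gives the average peak age when updates are plentiful.
\begin{center}
\begin{tabular}{lccc}
\hline
$k$ & 1 & 2 & 3\\
\hline
No preemption, $\lambda\to\infty$ \cite{gamma} & 2 & 4 & 6\\
Causal optimum $p_k$ & 1 & 2.841 & 4.791\\
Erlang bound $a_k$ & 1 & 2.732 & 4.591\\
\hline
\end{tabular}
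\end{center}
For $k=2$ we have $a_2=1+\sqrt3$, and $p_2$ is the root above 1 of $p+e^{1-p}=3$. The optimum of \cite{champati}, for a sender that sees only deliveries, is about 3.54. In this case, observing the phase recovers most of the remaining gap to the Erlang bound.

The second table gives the limit of $\Delta-(3k+1)/2$ as $k\to\infty$, for Poisson updates.
\begin{center}
\begin{tabular}{lccc}
\hline
$\lambda$ & $1/4$ & 1 & 4\\
\hline
No preemption \cite{gamma} & 4 & 1 & 0.25\\
Causal optimum $-G_{3/2}$ & 0.31 & $-1.01$ & $-1.49$\\
\hline
\end{tabular}
\end{center}
Thus, for large $k$, the rule $\pi_{3/2}$ with one update per phase on average beats LCFS without preemption in its high-rate limit. As $\lambda\to0$, \eqref{G} gives $\lambda G_{3/2}\to-1/3$, so the rule removes two thirds of the term $1/\lambda$ in \eqref{np}.

\section{Conclusion}
We measured how far the ages of \cite{gamma} can be lowered by using the phases of an Erlang service. For every $k$, Erlang's loss formula gives the exact offline peak age with updates at will, and the high-rate ages of LCFS without preemption can be improved by only a few phase times. For renewal updates and $k\to\infty$, a linear preemption rule attains the optimum among causal policies that discard preempted work. The exact optimal average age for a fixed $k\geq2$ is not determined here, nor is the causal optimum when preempted work can be resumed.

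\end{document}
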